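\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cmat}{\mathcal{C}}
\newcommand{\RT}{\mathcal{R}_{TIN}}
\newcommand{\RB}{\mathcal{R}_{BC}}

\title{\LARGE On the Capacity Region of a Class of Modulo-2 Z-Interference
Channels with Weak Interference and Asymmetric Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The capacity region is determined for a class of Z-interference channels in
which receiver 2 observes a bit $Y_2$ and receiver 1 observes $X_1\oplus Y_2$
through a binary channel $T$ that need not be symmetric. Under an explicit
condition on the transition probabilities, treating interference as noise
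achieves the whole region. The condition holds for every link $p(y_2|x_2)$ when
all entries of $T$ are at least $0.1$. It also holds for an example of Zhu and
Chen, whose broadcast outer bound turns out to be loose at every boundary point
with two positive rates. The converse uses a new outer bound, valid for all
discrete memoryless Z-interference channels with weak interference. The
condition becomes sharp as $p(y_2|x_2)$ becomes very noisy. For instance, let
$T$ make errors in one direction only, with probability $\Delta$, and let
$p(y_2|x_2)$ be binary symmetric with positive capacity. If $\Delta<5/7$,
treating interference as noise is optimal for all sufficiently noisy such links.
If $5/7<\Delta<1$, it is optimal for none of them, even with time sharing.
\end{abstract}

\section{Introduction}\label{sec:intro}
In an interference channel (IC), two senders share a medium and each may disturb
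the receiver of the other. The capacity region of a discrete memoryless IC has
been found only under special structure. Examples are strong interference
\cite{CEG}, determinism \cite{EGC,EO}, symmetry \cite{Benzel,LU,LG}, and the two
classes of \cite{GNZ}. In general the Han--Kobayashi region \cite{HK} is too
small, even when only one receiver suffers interference \cite{NXY}.

Zhu and Chen \cite{ZC12,ZC13} studied the discrete memoryless Z-interference
channel (DMZIC) with weak interference. They proved that treating interference
as noise (TIN) attains its sum capacity, and they enclosed its capacity region
in that of a degraded broadcast channel. They illustrated the enclosure with a
channel \cite[Example 1]{ZC12} in which $Y_2$ is a noisy copy of $X_2$ and $Y_1$
is a noisy copy of $X_1\oplus Y_2$. Had the second noise been symmetric, the
channel would be equivalent to one of Benzel's \cite{Benzel}, for which the TIN
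region and the broadcast bound coincide. In the example, however, that noise
flips only one of the two symbols.

This raises the question studied here. \emph{When the last stage $T$ of Benzel's
channel is asymmetric, is the capacity region the TIN region, the broadcast
bound, or neither?} The known extensions of Benzel's theorem do not decide it.
Liu and Ulukus \cite{LU} need $T$ to be input-symmetric. Liu and Goldsmith
\cite{LG} need $H(Y_1^n|X_1^n=x_1^n)$ to be the same for all $x_1^n$, which
fails here already for $n=1$. The genie-aided results of \cite{LNX,Qu} do allow
asymmetry, but they concern the sum rate.

We show that the capacity region is the TIN region under an explicit condition.
The condition does not require $T$ to be nearly symmetric. It covers every $T$
with all entries at least $0.1$, and it covers the example of \cite{ZC12}, whose
capacity region was, to our knowledge, unknown. If the condition holds, $T$ is
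asymmetric and the link to receiver 2 is binary symmetric, then the broadcast
bound is strictly loose. Finally, past an explicit threshold on $T$, rate
splitting beats TIN for every binary symmetric link of positive capacity. Our
sufficient condition tends to this same threshold as that link becomes very
noisy.

Section~\ref{sec:prelim} fixes the model and the notation.
Section~\ref{sec:outer} proves an outer bound for every DMZIC with weak
interference. Section~\ref{sec:main} derives the capacity region from it and
treats the example. Section~\ref{sec:threshold} establishes the threshold, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Channel Model}
All alphabets are finite, logarithms are natural, and $h$ is the binary entropy
function. The capacity region $\Cmat$ is defined for independent uniform
messages and vanishing average error probability. Following \cite{ZC12}, a DMZIC
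has \emph{weak interference} if
\[
p(y_1y_2|x_1x_2)=p(y_2|x_2)\,p(y_1|x_1y_2).
\]
We call $p(y_2|x_2)$ the \emph{direct link}.

\begin{definition}
A DMZIC with weak interference is a \emph{modulo-2 DMZIC} if $X_1,Y_1,Y_2$ are
binary and $p(y_1|x_1y_2)=T(y_1|x_1\oplus y_2)$ for some binary channel $T$. The
alphabet of $X_2$ and the direct link are arbitrary.
\end{definition}

The \emph{bias} of a bit $S$ is $\Pr(S=0)-\Pr(S=1)$. Biases of independent bits
multiply under $\oplus$. Let $b$ be the largest absolute bias of $Y_2$ over the
input letters $x_2$. Throughout, we exclude the trivial cases in which $b=0$ or
the two rows of $T$ are equal.

After relabeling $X_1$ and $Y_1$, the crossover probabilities $e_0=T(1|0)$ and
$e_1=T(0|1)$ satisfy $e_0\le e_1$ and $e_0+e_1<1$. Put
\begin{equation}\label{eq:par}
\Delta=e_1-e_0,\qquad \alpha=\frac{1-e_0-e_1}{1-\Delta},\qquad
\beta=\frac{1-e_0-e_1}{1+\Delta},\qquad \gamma=\alpha\beta .
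\end{equation}
Then $0<\beta\le\alpha\le1$, and $T$ is symmetric exactly when $\alpha=\beta$.
Complementing both $X_1$ and $Y_2$ if necessary, we may assume that the
attainable biases of $Y_2$ form an interval $[a,b]$ with $|a|\le b$.

\subsection{Existing Results for the DMZIC with Weak Interference}
Let $\RT$ be the closed convex hull of the nonnegative pairs satisfying
$R_1\le I(X_1;Y_1)$ and $R_2\le I(X_2;Y_2)$ for some $p(x_1)p(x_2)$. Then
$\RT\subseteq\Cmat$, and the two sets have the same maximum sum rate
\cite{ZC12}. Rate splitting achieves the pair
\begin{equation}\label{eq:HK}
R_1=I(X_1;Y_1|U),\qquad R_2=I(U;Y_1)+I(X_2;Y_2|U)
\end{equation}
for every $p(x_1)p(u,x_2)$; see \cite{HK} and \cite[Lemma 1]{ZC13}.

For a modulo-2 DMZIC, replacing $Y_2$ by $Y_2'=X_1\oplus Y_2$ gives a degraded
IC with the same capacity region. As a consequence \cite[Theorem 2]{ZC13},
$\Cmat$ lies in the \emph{broadcast bound} $\RB$. This is the closed convex hull
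of the pairs satisfying
\[
R_1\le I(U;Y_1),\qquad R_2\le I(X_1X_2;Y_2'|U)
\]
for some $p(u,x_1,x_2)$. By the equivalence, the capacity regions found below
are also those of the corresponding degraded ICs.

\subsection{Useful Properties of Binary Channels}
An input of bias $t$ to $T$ gives the output law $T_t$ with
\[
T_t(1)=\tfrac{1-\Delta}{2}(1-\alpha t),\qquad
T_t(0)=\tfrac{1+\Delta}{2}(1+\beta t).
\]
Define $\Phi(t)=\log2-h(\frac{1+t}2)$ and $\psi(t)=D(T_t\|T_0)/\gamma$. Suppose
that the input of $T$ has conditional bias $t_V$ given a random variable $V$.
Then
\begin{equation}\label{eq:jensen}
I(V;\text{input})=\E\Phi(t_V)-\Phi(\E t_V),\qquad
I(V;\text{output})=\gamma\,[\E\psi(t_V)-\psi(\E t_V)].
\end{equation}
Both functions and their first derivatives vanish at $0$, and
\[
\Phi''(t)=\frac1{1-t^2},\qquad
\psi''(t)=\frac1{(1-\alpha t)(1+\beta t)}=\sum_{j\ge0}f_jt^j,\qquad
f_j=\frac{\alpha^{j+1}-(-\beta)^{j+1}}{\alpha+\beta}\ge0 .
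\]
In particular $f_{-1}=0$, $f_0=1$, $f_1=\alpha-\beta$ and
$f_2=\alpha^2-\alpha\beta+\beta^2$.

Separate even and odd parts by writing
\[
\Phi(t)=r(t^2),\qquad \psi(t)=g(t^2)+t\,w(t^2).
\]
Then $r(0)=g(0)=w(0)=0$. With $d_j=1/(2j+1)$, the derivatives are given by
\begin{equation}\label{eq:series}
B(x):=2r'(x)=\sum_{j\ge0}d_jx^j,\quad
A(x):=2g'(x)=\sum_{j\ge0}f_{2j}d_jx^j,\quad
W(x):=2w'(x)=\sum_{j\ge1}f_{2j-1}d_jx^{j-1}.
\end{equation}

Let $X_1$ and $Y_2$ be independent with biases $m$ and $\eps$, and put
$\mu=m\eps$. By \eqref{eq:jensen},
\begin{equation}\label{eq:I}
I(X_1;Y_1)=\gamma\,[g(\eps^2)+\mu w(\eps^2)-\psi(\mu)].
\end{equation}
For $\eps\ge0$, let $c(\eps)$ be the maximum of \eqref{eq:I} over
$|\mu|\le\eps$. When $\eps>0$, the number $w(\eps^2)$ is the slope of the chord
of $\psi$ over $[-\eps,\eps]$. By strict convexity and the mean value theorem,
the maximizer $\mu_\eps$ is the unique solution of
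\begin{equation}\label{eq:mu}
\psi'(\mu_\eps)=w(\eps^2).
\end{equation}
This also holds for $\eps=0$, with $\mu_0=0$. We always have $\mu_\eps\ge0$. If
$\alpha>\beta$ and $\eps>0$, then $0<\mu_\eps<\eps$.

\section{An Outer Bound for the DMZIC with Weak Interference}\label{sec:outer}
In this section the alphabets are arbitrary. We measure the weakness of the
interference by a strong data processing constant, in the spirit of Ahlswede and
G\'acs \cite{AG}.

\begin{definition}
Let $0\le\eta\le1$. A DMZIC is \emph{$\eta$-weak} if
\begin{equation}\label{eq:etaweak}
I(V;Y_1|X_1=x_1)\le\eta\,I(V;Y_2)
\end{equation}
for every fixed input letter $x_1$ and every $p(v,x_2)$.
\end{definition}

By data processing, every DMZIC with weak interference is $1$-weak.

\begin{theorem}\label{thm:outer}
The capacity region of an $\eta$-weak DMZIC lies in the closure of the set of
pairs satisfying
\begin{align}
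R_1&\le I(X_1;Y_1|UQ)+\eta\,I(U;Y_1|Q),\label{eq:ob1}\\
R_2&\le I(X_2;Y_2|UQ)\label{eq:ob2}
\end{align}
for some $p(q)p(x_1|q)p(u,x_2|q)$ with $U$ and $Q$ finite.
\end{theorem}

\begin{IEEEproof}
Consider a code of length $n$. Put $U_i=Y_2^{i-1}$ and
\[
J_i=I(Y_{2i};Y_{1,i+1}^n|U_iX_1^n),\qquad J=\sum_{i=1}^nJ_i .
\]
We bound $H(Y_1^n)$ from above and $H(Y_1^n|X_1^n)$ from below in terms of $J$,
and then eliminate $J$. First,
\begin{align*}
H(Y_{1,i}^n|U_i)
&\le H(Y_{1i}|U_i)+H(Y_{1,i+1}^n|U_i)\\
&=H(Y_{1i}|U_i)+H(Y_{1,i+1}^n|U_{i+1})+I(Y_{2i};Y_{1,i+1}^n|U_i)\\
&\stackrel{(a)}{\le}H(Y_{1i}|U_i)+H(Y_{1,i+1}^n|U_{i+1})+J_i .
\end{align*}
Step $(a)$ holds because $X_1^n$ is independent of $Y_2^n$, so that
$J_i=I(Y_{2i};Y_{1,i+1}^nX_1^n|U_i)$. Summing over $i$ gives
\begin{equation}\label{eq:up}
H(Y_1^n)\le\sum_iH(Y_{1i}|U_i)+J .
\end{equation}
Second,
\begin{align*}
H(Y_{1,i}^n|U_iX_1^n)
&=H(Y_{1i}|U_iX_1^n)+H(Y_{1,i+1}^n|U_iX_1^n)-I(Y_{1i};Y_{1,i+1}^n|U_iX_1^n)\\
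&\stackrel{(b)}{\ge}H(Y_{1i}|U_iX_1^n)+H(Y_{1,i+1}^n|U_iX_1^n)-\eta J_i\\
&\stackrel{(c)}{=}H(Y_{1i}|U_iX_{1i})+H(Y_{1,i+1}^n|U_{i+1}X_1^n)+(1-\eta)J_i .
\end{align*}
For $(b)$, fix the value of $(U_i,X_1^n)$. The outputs at time $i$ are then
generated from $(x_{1i},X_{2i})$ by the channel, conditionally independently of
$Y_{1,i+1}^n$. So \eqref{eq:etaweak} applies with $V=Y_{1,i+1}^n$. Step $(c)$
uses the definition of $J_i$ and the independence of $X_1^n$ and $(U_i,X_{2i})$.
Summing over $i$ gives
\begin{equation}\label{eq:down}
H(Y_1^n|X_1^n)\ge\sum_iH(Y_{1i}|U_iX_{1i})+(1-\eta)J .
\end{equation}
Average \eqref{eq:up}, with weight $1-\eta$, and the bound
$H(Y_1^n)\le\sum_iH(Y_{1i})$, with weight $\eta$. On subtracting
\eqref{eq:down}, the term $J$ cancels and we obtain
\[
I(X_1^n;Y_1^n)\le\sum_i\big[I(X_{1i};Y_{1i}|U_i)+\eta\,I(U_i;Y_{1i})\big].
\]
Since the direct link is memoryless,
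$I(X_2^n;Y_2^n)=\sum_iI(X_{2i};Y_{2i}|U_i)$. Fano's inequality and a uniform
time index $Q$ complete the proof.
\end{IEEEproof}

\textit{Remark 1:} For $\eta=1$, the right side of \eqref{eq:ob1} is
$I(UX_1;Y_1|Q)$. That bound, with the same $U_i$, is implicit in the converse of
\cite{ZC12}. What is new is the factor $\eta$. Telescoping between the past of
one output and the future of another is due to K\"orner and Marton \cite{KM},
and was applied to Z-interference channels in \cite{LG}. We have not determined
whether Theorem~\ref{thm:outer} can also be extracted from the
auxiliary-receiver bounds of \cite{GN}.

\section{The Modulo-2 DMZIC}\label{sec:main}
\subsection{Capacity Region}
From now on, let
\begin{equation}\label{eq:etaK}
\eta=\sup_{|t|<b}\frac{\gamma(1-t^2)}{(1-\alpha t)(1+\beta t)},\qquad
K=\max_{|t|\le b}\,(1-\alpha t)(1+\beta t).
\end{equation}
These constants satisfy
\begin{equation}\label{eq:crude}
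K\le\frac1{1-\Delta^2},\qquad \eta\le1-e_0-e_1 .
\end{equation}
Indeed, $(1-\alpha t)(1+\beta t)=4T_t(0)T_t(1)/(1-\Delta^2)$, which gives the
first bound. For the second, note that $T_t(1)$ is the average of $1$, $0$ and
$\frac{1-t}2$ with weights $e_0$, $e_1$ and $1-e_0-e_1$. Concavity of $p(1-p)$
then gives $4T_t(0)T_t(1)\ge(1-e_0-e_1)(1-t^2)$.

By \eqref{eq:etaK}, the function $\eta\Phi-\gamma\psi$ is convex on $[-b,b]$.
Hence \eqref{eq:jensen} shows that the channel is $\eta$-weak.

Let $\theta=K/(1-\eta)$ if $\alpha>\beta$, and $\theta=0$ if $\alpha=\beta$. Put
$k=\theta\,w'(b^2)$. For $\alpha>\beta$, summing the series in
\eqref{eq:series} gives
\begin{equation}\label{eq:k}
k=\frac{K}{1-\eta}\cdot\frac{L(\alpha b)-L(\beta b)}{2(\alpha+\beta)b^2},
\qquad L(t)=\frac1{2t}\log\frac{1+t}{1-t},\quad L(1)=\infty .
\end{equation}
Finally, let $\ell$ be the affine function that agrees with $\Phi$ at $a$ and
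$b$, taken to be constant if $a=b$.

\begin{theorem}\label{thm:cap}
If a modulo-2 DMZIC satisfies
\begin{equation}\label{eq:cond}
(\alpha-\beta)\,k\le1-\alpha^2+\alpha\beta-\beta^2,
\end{equation}
then
\begin{equation}\label{eq:region}
\Cmat=\RT=\bigcup_{\max(a,0)\le\eps\le b}
\big\{(R_1,R_2):\ 0\le R_1\le c(\eps),\ \ 0\le R_2\le\ell(\eps)-\Phi(\eps)\big\}.
\end{equation}
In particular, neither rate splitting nor time sharing is needed.
\end{theorem}

The proof rests on the following inequality for the series in
\eqref{eq:series}. For symmetric $T$ it reduces to the convexity statement in
Mrs.\ Gerber's lemma \cite{WZ}.

\begin{lemma}\label{lem:series}
Assume \eqref{eq:cond}. For distinct $x,z\in[0,1)$ and $0\le\mu\le kz$,
\begin{equation}\label{eq:lem}
\frac{[A(z)+\mu W(z)]B(x)-[A(x)+\mu W(x)]B(z)}{x-z}\ \ge\ k\,W(x)B(z).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $n_j=f_{2j}+kf_{2j-1}$. Condition \eqref{eq:cond} says that $n_1\le n_0=1$.
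Since $(\alpha+\beta)n_j=(\alpha+k)\alpha^{2j}+(\beta-k)\beta^{2j}$, we have
\[
n_j-n_{j+1}
=\frac{(\alpha+k)(1-\alpha^2)\alpha^{2j}+(\beta-k)(1-\beta^2)\beta^{2j}}
{\alpha+\beta}
\ge\beta^{2j}(n_0-n_1)\ge0 .
\]
So $(n_j)$ is nonincreasing. The same computation with $k$ replaced by $0$ shows
that $(f_{2j})$ is nonincreasing.

For any series $P(x)=\sum_jp_jd_jx^j$ with bounded $p_j$,
\begin{equation}\label{eq:bez}
\frac{P(z)B(x)-P(x)B(z)}{x-z}
=\sum_{i<j}(p_i-p_j)\,d_id_j\,\frac{z^ix^j-x^iz^j}{x-z},
\end{equation}
and each fraction on the right is nonnegative. As \eqref{eq:lem} is affine in
$\mu$, it suffices to treat $\mu=kz$ and $\mu=0$.

For $\mu=kz$, take $P(x)=A(x)+kxW(x)$, so that $p_j=n_j$. The left side of
\eqref{eq:lem} equals \eqref{eq:bez} plus $kW(x)B(z)$, and \eqref{eq:bez} is
nonnegative.

For $\mu=0$, take $P=A$ and keep only the terms of \eqref{eq:bez} with $i=0$.
After expanding $(x^j-z^j)/(x-z)$ and reindexing, the left side of
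\eqref{eq:lem} is at least
\[
\sum_{i\ge1,\ j\ge0}(1-f_{2(i+j)})\,d_{i+j}\,x^{i-1}z^j
\ \ge\ k\sum_{i\ge1,\ j\ge0}f_{2i-1}\,d_id_j\,x^{i-1}z^j=kW(x)B(z).
\]
Here we used $d_{i+j}\ge d_id_j$ and
$1-f_{2(i+j)}\ge1-f_{2i}\ge kf_{2i-1}$. The last inequality is $n_i\le1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cap}]
For achievability, sender 2 mixes two letters that give $Y_2$ the biases $a$ and
$b$, so that $Y_2$ has bias $\eps$. Then $I(X_2;Y_2)=\ell(\eps)-\Phi(\eps)$, and
the best input of sender 1 gives $I(X_1;Y_1)=c(\eps)$.

For the converse, fix a distribution as in Theorem~\ref{thm:outer}. Let $m$ and
$\eps$ be the conditional biases of $X_1$ and $Y_2$ given $(U,Q)$. Put
$\mu=m\eps$ and $x=\eps^2$. These are random variables with
$|\mu|\le|\eps|\le b$. Define the number $\bar\eps\in[0,b]$ by
\[
\Phi(\bar\eps)=\E\Phi(\eps),
\]
and put $z=\bar\eps^{\,2}$ and $\bar\mu=\mu_{\bar\eps}$. Jensen's inequality
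gives $a\le\E\eps\le\bar\eps$. We show that the rate pair lies in the rectangle
of \eqref{eq:region} indexed by $\bar\eps$.

\emph{The rate $R_2$.} We have $\Phi\le\ell$ on $[a,b]$, and $\ell$ is
nondecreasing because $|a|\le b$. By \eqref{eq:jensen},
\[
I(X_2;Y_2|UQ)\le\ell(\E\eps)-\E\Phi(\eps)\le\ell(\bar\eps)-\Phi(\bar\eps).
\]

\emph{The rate $R_1$.} We claim that
\begin{equation}\label{eq:claim}
\E\Big[g(x)+\bar\mu w(x)+\frac\theta2\big(w(x)-w(z)\big)^2\Big]
\le g(z)+\bar\mu w(z).
\end{equation}
If $z=1$, then $x=1$ almost surely and the claim is trivial. Let $z<1$. Since
$\psi''\ge1/K$ on $(-b,b)$ and $w'$ is nondecreasing, \eqref{eq:mu} gives
\[
0\le\bar\mu\le Kw(z)\le Kw'(b^2)z\le kz .
\]
So Lemma~\ref{lem:series} applies with $\bar\mu$. Put
$s=[A(z)+\bar\mu W(z)]/B(z)$ and
\[
F(y)=s\,r(y)-g(y)-\bar\mu w(y)-\frac\theta2\big(w(y)-w(z)\big)^2 .
\]
For $y\in(0,b^2)$ with $y\ne z$, the lemma gives
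\[
\frac{2F'(y)}{y-z}\ge W(y)\Big[k-\theta\,\frac{w(y)-w(z)}{y-z}\Big]
\ge W(y)\big[k-\theta w'(b^2)\big]=0 .
\]
Thus the continuous function $F$ attains its minimum over $[0,b^2]$ at $z$.
Since $\E r(x)=r(z)$, the inequality $\E F(x)\ge F(z)$ is exactly
\eqref{eq:claim}. Now
\begin{align*}
&\gamma^{-1}\big[I(X_1;Y_1|UQ)+\eta I(U;Y_1|Q)\big]\\
&\quad\stackrel{(a)}{=}
\E\big[g(x)+\mu w(x)-(1-\eta)\psi(\mu)-\eta\,\psi(\E[\mu|Q])\big]\\
&\quad\stackrel{(b)}{\le}
\E\Big[g(x)+\bar\mu w(x)+(\mu-\bar\mu)\big(w(x)-w(z)\big)
-\frac{1-\eta}{2K}(\mu-\bar\mu)^2\Big]-\psi(\bar\mu)\\
&\quad\stackrel{(c)}{\le}
\E\Big[g(x)+\bar\mu w(x)+\frac\theta2\big(w(x)-w(z)\big)^2\Big]-\psi(\bar\mu)\\
&\quad\stackrel{(d)}{\le}g(z)+\bar\mu w(z)-\psi(\bar\mu)
\ =\ \gamma^{-1}c(\bar\eps).
\end{align*}
Step $(a)$ follows from \eqref{eq:jensen} and \eqref{eq:I}. Step $(b)$ uses
\[
\psi(t)\ge\psi(\bar\mu)+w(z)(t-\bar\mu)+\frac{(t-\bar\mu)^2}{2K},
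\qquad|t|\le b,
\]
at $t=\mu$, and also at $t=\E[\mu|Q]$ with the square dropped. Step $(c)$
maximizes a quadratic in $\mu-\bar\mu$; it is immediate when $\alpha=\beta$,
because then $w\equiv0$. Step $(d)$ is \eqref{eq:claim}.

The union in \eqref{eq:region} is closed, so it contains the outer bound of
Theorem~\ref{thm:outer}.
\end{IEEEproof}

Condition \eqref{eq:cond} holds on two ranges that are easy to describe.

\begin{corollary}\label{cor:ranges}
Condition \eqref{eq:cond}, and hence \eqref{eq:region}, holds in each of the
following cases.
\begin{enumerate}
\item All entries of $T$ are at least $0.1$, and the direct link is arbitrary.
\item All entries of the direct link are at least $0.1$, and $\Delta\le0.3$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
We may assume $\Delta>0$, since otherwise $k=0$.

1) Here $(1-\Delta)(1-\alpha)=2e_0\ge1/5$, so $\alpha\le4/5$. From
$f_{2j-1}\le j(\alpha-\beta)\alpha^{2j-2}$ and $jd_j\le1/2$ we get
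$w'(b^2)\le(\alpha-\beta)/(4(1-\alpha^2))$. Also
$\alpha-\beta=2\alpha\Delta/(1+\Delta)$, and $1-\eta\ge\Delta$ by
\eqref{eq:crude}. Using the bound on $K$ in \eqref{eq:crude},
\[
(\alpha-\beta)k\le\frac{\Delta}{(1+\Delta)^3}\cdot\frac{\alpha^2}{1+\alpha}
\cdot\frac1{(1-\Delta)(1-\alpha)}
\le\frac4{27}\cdot\frac{16}{45}\cdot5<\frac9{25}\le1-\alpha^2 .
\]
This implies \eqref{eq:cond}, because $\alpha\beta\ge\beta^2$.

2) Here $b\le0.8$, and $\rho=\beta/\alpha=(1-\Delta)/(1+\Delta)$ lies in
$[7/13,1)$. Since
\[
\frac{1-\alpha^2+\alpha\beta-\beta^2}{\alpha-\beta}
=\beta+\frac{1-\alpha^2}{\alpha-\beta}\ge\beta+1-\alpha\ge\rho,
\]
it suffices to show that $k\le\rho$. From
$\gamma(1-t^2)\le\rho(1-\alpha^2t^2)$ we get
$1-\eta\ge(1-\rho)/(1+0.8\rho)$. We also have $K\le(1+\rho)^2/(4\rho)$ by
\eqref{eq:crude}, and $f_{2j-1}\le(1-\rho^{2j})/(1+\rho)$. Therefore
\[
\frac k\rho\le G(\rho):=\frac{(1+\rho)^2(1+0.8\rho)}{8\rho^2}
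\sum_{j\ge1}(1+\rho^2+\dots+\rho^{2j-2})\,d_j\,0.64^{\,j-1}.
\]
The function $G$ is a positive combination of powers of $\rho$. It is therefore
convex in $\log\rho$, and only the two endpoints need to be checked. The sum
equals
\[
\frac{L(0.8)-L(0.8\rho)}{0.64(1-\rho^2)}\quad(\rho<1),\qquad
\frac{25/9-L(0.8)}{1.28}\quad(\rho=1).
\]
With $L(0.8)=1.3732\ldots$ and $L(28/65)=1.0698\ldots$, we find $G(7/13)<0.98$
and $G(1)<0.99$.
\end{IEEEproof}

\subsection{Comparison with the Broadcast Bound}
When the direct link is binary symmetric, $a=-b$ and $\ell\equiv\Phi(b)$. If $T$
is symmetric as well, then $\Cmat=\RB$ \cite{Benzel}. Within the class of
Theorem~\ref{thm:cap}, any asymmetry of $T$ destroys this equality.

\begin{theorem}\label{thm:loose}
Suppose that the direct link is binary symmetric, $\alpha>\beta$, and
\eqref{eq:cond} holds. For every $\eps\in(0,b)$, some point of $\RB$ is strictly
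larger in both coordinates than the boundary point
$(c(\eps),\Phi(b)-\Phi(\eps))$ of $\Cmat$.
\end{theorem}

\begin{IEEEproof}
Put $z=\eps^2$. Since $0<\mu_\eps<\eps$, there is $\pi\in(0,1/2)$ with
$(1-2\pi)\eps=\mu_\eps$. Let $X_1=0$. Let a binary $U$ give $Y_2$ the
conditional bias $\xi$, which equals $\sqrt{x_+}$ with probability $1-\pi$ and
$-\sqrt{x_-}$ with probability $\pi$. Here
\[
x_+=z+(\pi-\nu)t,\qquad x_-=z-(1-\pi+\nu)t,
\]
where $\nu>0$ and $|t|$ is small. Then $\RB$ contains the pair
\[
R_1(t)=\gamma\big(\E[g(\xi^2)+\xi w(\xi^2)]-\psi(\E\xi)\big),\qquad
R_2(t)=\Phi(b)-\E r(\xi^2).
\]
At $t=0$ this is the given boundary point. In $R_1'(0)$, the terms containing
the derivative of $\E\xi$ cancel by \eqref{eq:mu}. Hence
\[
R_1'(0)=\gamma\big[2\pi(1-\pi)\eps\,w'(z)-\nu\big(g'(z)+\mu_\eps w'(z)\big)\big],
\qquad R_2'(0)=\nu\,r'(z).
\]
Since $\alpha>\beta$, we have $w'(z)>0$. Both derivatives are thus positive for
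small $\nu$.
\end{IEEEproof}

\textit{Remark 2:} The pairs constructed in this proof also satisfy
\eqref{eq:ob1} and \eqref{eq:ob2} with $\eta$ replaced by $1$. So
Theorem~\ref{thm:outer} would not give Theorem~\ref{thm:cap} without the factor
$\eta$.

\subsection{Numerical Example}
\begin{example}
In \cite[Example 1]{ZC12}, which is also \cite[Example 5]{ZC13}, the direct link
is binary symmetric with entries $0.1$ and $0.9$. The channel $T$ flips one
input symbol with probability $1/4$ and never flips the other. Thus
\[
b=\tfrac45,\qquad\alpha=1,\qquad\beta=\tfrac35,\qquad
\eta=\tfrac{27}{37},\qquad K=\tfrac{16}{15}.
\]
Condition \eqref{eq:cond} reads $k\le0.6$, and \eqref{eq:k} gives
$k=0.546\ldots$. By Theorem~\ref{thm:cap}, the capacity region consists of the
nonnegative pairs satisfying
\begin{align*}
R_1&\le h\big(\tfrac34[p(1-q)+(1-p)q]\big)-p\,h\big(\tfrac34(1-q)\big)
-(1-p)\,h\big(\tfrac34q\big),\\
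R_2&\le h(q)-h(0.1)
\end{align*}
for some $p\in[0,1]$ and $q\in[0.1,0.5]$. In bits, its boundary runs from about
$(0.309,0)$ to about $(0,0.531)$. By Theorem~\ref{thm:loose}, the outer bound of
\cite{ZC12} is loose at every boundary point between these two.
\end{example}

\section{A Threshold for Treating Interference as Noise}\label{sec:threshold}
Some condition on the channel is needed in Theorem~\ref{thm:cap}, and
\eqref{eq:cond} gives the correct threshold as $b\to0$. Define
\[
\Gamma=6(1-\alpha\beta)(1-\alpha^2+\alpha\beta-\beta^2)-(\alpha-\beta)^2 ,
\]
which depends only on $T$.

\begin{theorem}\label{thm:threshold}
Fix the channel $T$ of a modulo-2 DMZIC.
\begin{enumerate}
\item If $\Gamma>0$, there is $b_0>0$ such that $\Cmat=\RT$ for every direct
link with $b\le b_0$.
\item If $\Gamma<0$, then $\Cmat$ is strictly larger than $\RT$ for every binary
symmetric direct link with $0<b\le1$.
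\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) If $\alpha=\beta$, then \eqref{eq:cond} always holds. Otherwise, as $b\to0$,
we have $K\to1$, $\eta\to\gamma$ and $w'(b^2)\to(\alpha-\beta)/6$. The left side
of \eqref{eq:cond} tends to $(\alpha-\beta)^2/(6(1-\gamma))$. This is smaller
than the right side because $\Gamma>0$.

2) The assumption forces $\alpha>\beta$, and so $\gamma<1$. Let
\[
\sigma=\sup_{0<\eps\le b}\frac{c(\eps)}{\Phi(\eps)} .
\]
The ratio is continuous on $(0,b]$. It tends to $\gamma$ as $\eps\to0$, because
$\mu_\eps=O(\eps^2)$ by \eqref{eq:mu}. Hence $0<\sigma<\infty$. A product input
that gives $Y_2$ the bias $\eps$ has $I(X_1;Y_1)\le c(|\eps|)$ and
$I(X_2;Y_2)=\Phi(b)-\Phi(\eps)$. Therefore
\begin{equation}\label{eq:half}
R_1+\sigma R_2\le\sigma\Phi(b)\qquad\text{on }\RT .
\end{equation}

Now use \eqref{eq:HK}, with parameters $0<\eps\le b$ and $|\mu|\le\eps$. Give
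$X_1$ the bias $\mu/\eps$. Let a binary $U$ give $Y_2$ the bias $\eps$ with
probability $\pi$, and the bias $0$ otherwise. By \eqref{eq:jensen} and
\eqref{eq:I}, the achieved pair satisfies
\[
R_1+\sigma R_2-\sigma\Phi(b)=\pi M(\eps,\mu)-\sigma\gamma\,\psi(\pi\mu),
\]
where
\[
M(\eps,\mu)=\gamma\big[g(\eps^2)+\mu w(\eps^2)-\psi(\mu)\big]
+\sigma\gamma\,\psi(\mu)-\sigma\Phi(\eps).
\]
Since $\psi(\pi\mu)=O(\pi^2)$, the pair violates \eqref{eq:half} for small $\pi$
whenever $M(\eps,\mu)>0$.

If the supremum $\sigma$ is attained at some $\eps>0$, then
$M(\eps,\mu_\eps)=\sigma\gamma\,\psi(\mu_\eps)>0$. If it is not attained, then
$\sigma=\gamma$. In that case take $\mu=f_1\eps^2/(6(1-\gamma))$, which is
admissible for small $\eps$. By \eqref{eq:series},
\[
\frac{M(\eps,\mu)}{\gamma}
=-\frac{1-f_2}{12}\,\eps^4+\frac{f_1}{6}\,\mu\eps^2-\frac{1-\gamma}2\,\mu^2
+O(\eps^6)
=-\frac{\Gamma\,\eps^4}{72(1-\gamma)}+O(\eps^6).
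\]
This is positive for small $\eps$.
\end{IEEEproof}

\begin{example}
Let $T$ make errors in one direction only, so that $e_0=0$ and
$e_1=\Delta\in(0,1)$. Then $\alpha=1$, $\beta=(1-\Delta)/(1+\Delta)$ and
\[
\Gamma=(1-\beta)^2(6\beta-1).
\]
For $\Delta<5/7$, TIN achieves the capacity region whenever $b$ is small enough.
For $\Delta>5/7$, rate splitting strictly improves on TIN with time sharing for
every binary symmetric direct link of positive capacity. TIN still attains the
sum capacity in that case \cite{ZC12}.
\end{example}

\section{Conclusion}\label{sec:conclusion}
We proved an outer bound for the DMZIC with weak interference that takes into
account how strongly the cross link contracts information. For modulo-2 DMZICs
satisfying \eqref{eq:cond}, this bound equals the TIN region. It gives the
capacity region of the example of Zhu and Chen, which is strictly smaller than
the broadcast bound. For very noisy binary symmetric direct links, the
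optimality of TIN is decided by the sign of $\Gamma$ whenever $\Gamma\ne0$.

Condition \eqref{eq:cond} is not claimed to be necessary for a fixed direct
link. For instance, it does not cover a noiseless direct link combined with
one-directional errors. We also do not know the capacity region when
$\Gamma<0$, or whether rate splitting achieves it.

\end{document}
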